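# Newton's method for the squared norm of the SOC Fischer–Burmeister function can fail from almost every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semismooth Newton method, with unit steps, for minimizing the Fischer–Burmeister merit function of a second-order cone complementarity problem with mapping $G$ in dimension $n\ge2$. Let $m>0$. If $m+1/m\ge 2+2\sqrt2$, there are strongly monotone $C^\infty$ mappings $G$, with Jacobian uniformly as close to $mI$ as desired, for which the iterates from almost every starting point are well defined and stay away from the solution. For every other $m$, the method converges locally and superlinearly whenever $G$ is $C^2$ and its Jacobian at the solution is close enough to $mI$.

*Keywords:* Second-order cone; Merit function; Semismooth Newton method; Generalized Hessian; Counterexample

## 1. Introduction

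Nonlinear complementarity problems are often solved by minimizing a merit function built from the Fischer–Burmeister (FB) function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$. Although $\phi$ has a kink, $\frac12\phi^2$ is an $SC^1$ function, meaning that its gradient is locally Lipschitz and semismooth [4]. For the semidefinite analogue, Lipschitz continuity of the gradient was proved in [10].

Let $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$ be the *second-order cone* (SOC), with $n\ge2$. Given $G:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta$ such that

$$\zeta\in\mathcal K^n,\qquad G(\zeta)\in\mathcal K^n,\qquad \langle\zeta,G(\zeta)\rangle=0.\tag{1}$$

With squares and square roots taken in the Jordan product, put

$$\psi_{\rm FB}(x,y):=\tfrac12\|(x^2+y^2)^{1/2}-x-y\|^2,\qquad f(\zeta):=\psi_{\rm FB}(\zeta,G(\zeta)).\tag{2}$$

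The zeros of $f$ are the solutions of (1) [6], and $\psi_{\rm FB}$ is continuously differentiable [3]. Chen, Sun and Sun [2] showed that $\nabla\psi_{\rm FB}$ is globally Lipschitz and semismooth. They offered this as the remaining step needed to justify minimizing $f$ by, among other methods, the semismooth Newton iteration

$$\zeta^{j+1}=\zeta^j-V_j^{-1}\nabla f(\zeta^j),\qquad V_j\in\partial(\nabla f)(\zeta^j),\tag{3}$$

where $\partial$ denotes Clarke's generalized Jacobian.

The convergence theorem of Qi and Sun [9] also requires the generalized Hessians at the solution to be nonsingular. One might expect strong monotonicity of $G$ to supply this, or at least to make its failure harmless. Indeed, the homogeneity identity that closes the proof in [2] implies that, for linear $G$, one Newton step solves the problem from any point with a nonsingular Hessian.

The purpose of this paper is to show that the result of [2] cannot be improved to such a convergence theorem, and to locate where convergence is lost. Put

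$$m_*:=1+\sqrt2+\sqrt{2+2\sqrt2}\approx4.61 .$$

For $1/m_*<m<m_*$, iteration (3) converges locally whenever $G$ is $C^2$ and $G'$ at the solution is close enough to $mI$. For every other $m>0$, it fails from almost every starting point in $\mathbb R^n$ for some $C^\infty$ mappings that are arbitrarily $C^1$-close to $m\zeta$ (Theorem 3.2). For example, it fails for small perturbations of $G(\zeta)=5\zeta$.

We also prove a converse to the theorem of Qi and Sun. It concerns solutions with $\zeta=G(\zeta)=0$ at which the Jacobian is positive definite and has no eigenvector on the boundary of the cone. A single singular Hessian of the linearized problem then permits failure almost everywhere, for a mapping with the same Taylor series as the linear one (Theorem 3.1).

The closest earlier example is Kummer's [8]. It is a Lipschitz function of one variable on which Newton's method alternates from almost every starting point. That function is not semismooth at its root, and semismoothness is the usual hypothesis that excludes it. We borrow its idea of making the Newton map constant on infinitely many pieces that accumulate at the solution. Erratic behavior at singular roots of smooth equations is studied in [7], and breakdown of semismooth Newton methods on degenerate semidefinite programs is illustrated in [5]. In our examples the gradient is semismooth and the complementarity problem is strongly monotone. Our results concern (3) with unit steps, and make no claim about line searches or about Newton's method for the unsquared FB equation.

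## 2. Preliminaries

The Jordan product is $x\circ y:=(\langle x,y\rangle,\ y_1x_2+x_1y_2)$, and $L_x$ is the symmetric matrix with $L_xy=x\circ y$. For a unit vector $w\in\mathbb R^{n-1}$, we call the pair $u_\pm:=\frac12(1,\pm w)$ a *frame*. Every $a\in\mathbb R^n$ can be written uniquely as $a=a_+u_++a_-u_-+a_0$ with $a_\pm\in\mathbb R$ and $a_0\perp u_\pm$. In these coordinates,

$$\begin{aligned}(a\circ h)_\pm&=a_\pm h_\pm+\langle a_0,h_0\rangle,\\ (a\circ h)_0&=\tfrac12(a_++a_-)h_0+\tfrac12(h_++h_-)a_0,\\ \langle a,h\rangle&=\tfrac12(a_+h_++a_-h_-)+\langle a_0,h_0\rangle .\end{aligned}\tag{4}$$

A frame *for* $a$ is one with $a_0=0$. Every $a$ has such a frame, and $a_\pm$ are then its spectral values. Two orthogonal vectors of $\mathcal K^n$ have a common frame.

We abbreviate $\psi_{\rm FB}$ to $\psi$ and write $\psi_1:=\frac12\phi^2$. The function $\psi$ is positively homogeneous of degree two, and it is real analytic on

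$$\Omega:=\{(x,y)\mid x^2+y^2\in{\rm int}(\mathcal K^n)\}.$$

By (4), $(x,y)\notin\Omega$ exactly when $x$ and $y$ are multiples of one boundary vector of $\mathcal K^n$. The complement of $\Omega$ is the zero set of the polynomial $\det(x^2+y^2)$.

**Property 2.1** ([3]). *The function $\psi$ is continuously differentiable, and $\langle\nabla_x\psi(x,y),\nabla_y\psi(x,y)\rangle>0$ whenever $\psi(x,y)>0$.*

**Property 2.2** ([2, Theorem 3.1]). *The mapping $\nabla\psi$ is globally Lipschitz continuous and semismooth.*

The proof in [2] needs a repair. Its Lemma 3.3 asserts that $\psi$ is $C^2$ away from the origin, whereas $\psi(u_++tu_-,0)=\min\{t,0\}^2$. Property 2.2 is nevertheless true. The Hessian is bounded on $\Omega$ by case (i) of that lemma, and a segment with an endpoint in $\Omega$ has only finitely many points outside $\Omega$. Together with Property 2.1, this gives the Lipschitz bound. Semismoothness follows because locally Lipschitz semialgebraic mappings are semismooth [1]. The negative curvature used below occurs next to the points where that lemma fails.

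**Property 2.3.** *Let $G$ be $C^2$ and let $\zeta^*$ solve (1). If $\nabla^2f\succeq cI$ almost everywhere near $\zeta^*$ for some $c>0$, then (3) converges superlinearly to $\zeta^*$ from every sufficiently close starting point.*

Indeed, $\nabla f$ is locally Lipschitz and semismooth by Property 2.2, and $f$ is strongly convex near $\zeta^*$. All elements of $\partial(\nabla f)(\zeta^*)$ are therefore positive definite, and [9, Theorem 3.2] applies.

We call a matrix $M$, not necessarily symmetric, *admissible* if $\langle h,Mh\rangle>0$ for all $h\ne0$ and no eigenvector of $M$ lies on the boundary of $\mathcal K^n$. For such $M$, define

$$q(\zeta):=\psi(\zeta,M\zeta),\qquad \Sigma:=\{\zeta\ne0\mid\det\nabla^2q(\zeta)=0\}.$$

Since $(\zeta,M\zeta)\in\Omega$ for $\zeta\neq0$, the function $q$ is positive and analytic on the connected set $\mathbb R^n\setminus\{0\}$. Its Hessian is positively homogeneous of degree zero, and

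$$\nabla^2q(\zeta)\,\zeta=\nabla q(\zeta).\tag{5}$$

If $q_0>0$ is the minimum of $q$ on the unit sphere, then $\nabla^2q\succeq2q_0I$ at a minimizer. Hence $\Sigma$ has measure zero, and it is empty exactly when $\nabla^2q$ is positive definite at every nonzero point.

## 3. Main results

We first study the curvature of $\psi$ and then construct the examples. Define

$$Q(h,k):=\tfrac{\sqrt2-1}{2}\Big((\sqrt2-1)\|h+k\|^2-\|h-k\|^2\Big).$$

Then $Q(h,mh)=c(m)\|h\|^2$, where

$$c(m)=\tfrac{3\sqrt2-4}{2}\,m\,\big(2+2\sqrt2-m-1/m\big).\tag{6}$$

For $m>0$, we have $c(m)>0$ exactly when $1/m_*<m<m_*$.

**Lemma 3.1.** *Suppose that $(\bar x,\bar y)\ne(0,0)$ and that $\bar x,\bar y$ have a common frame. For every $\delta>0$, there is a neighborhood $U$ of $(\bar x,\bar y)$ such that*

$$\langle(h,k),\nabla^2\psi(x,y)(h,k)\rangle\ge Q(h,k)-\delta\|(h,k)\|^2\tag{7}$$

*for all $(x,y)\in U\cap\Omega$ and all $h,k\in\mathbb R^n$.*

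**Proof.** Make the orthogonal change of variables $a=(x+y)/\sqrt2$, $b=(x-y)/\sqrt2$, and put $z=(x^2+y^2)^{1/2}=(a^2+b^2)^{1/2}$. Since $\|z\|^2=\|a\|^2+\|b\|^2$, expansion gives

$$\psi(x,y)=\tfrac12Q(x,y)+\sqrt2\,\Theta(a,b),\qquad \Theta:=\tfrac12\|z-a\|^2 .$$

It thus suffices to bound the Hessian of $\Theta$ from below.

Fix a point of $\Omega$. Let dots denote derivatives along a unit direction $(h,k)$ in the variables $(a,b)$. Then

$$z\circ\dot z=a\circ h+b\circ k,\qquad z\circ\ddot z=r:=h^2+k^2-\dot z^2 .$$

With $d:=L_z^{-1}(z-a)$, it follows that

$$\ddot\Theta=\|\dot z-h\|^2+\langle d,r\rangle.\tag{8}$$

Take a frame for $z$, and put

$$\alpha=\frac{a_++a_-}{z_++z_-},\qquad\beta=\frac{b_++b_-}{z_++z_-},\qquad\kappa=\frac{(\|a_0\|^2+\|b_0\|^2)^{1/2}}{z_++z_-}.$$

By (4), the equation $z^2=a^2+b^2$ reads

$$z_\pm^2=a_\pm^2+b_\pm^2+\|a_0\|^2+\|b_0\|^2,\qquad \alpha a_0+\beta b_0=0.\tag{9}$$

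In particular, $\alpha^2+\beta^2\le1$ and $\kappa\le\min\{z_+,z_-\}/(z_++z_-)$. Moreover,

$$\dot z_\pm=\frac{a_\pm h_\pm+b_\pm k_\pm+\langle a_0,h_0\rangle+\langle b_0,k_0\rangle}{z_\pm},\qquad \dot z_0=\alpha h_0+\beta k_0+O(\kappa),$$

where the constants in $O(\cdot)$ are absolute.

For either sign, consider the linear map

$$(h_\pm,k_\pm,h_0,k_0)\mapsto(\dot z_\pm,\ \alpha h_0+\beta k_0).$$

By (9), its rows are mutually orthogonal and have length at most one, so it is a contraction. Therefore

$$r_\pm=h_\pm^2+k_\pm^2+\|h_0\|^2+\|k_0\|^2-\dot z_\pm^2-\|\dot z_0\|^2\ge-O(\kappa).$$

We also have $r=O(1)$, $d_\pm=1-a_\pm/z_\pm\in[0,2]$ and $\|d_0\|\le2\kappa$. Hence (4) and (8) give $\ddot\Theta\ge-O(\kappa)$. There are now two cases.

(i) If $(\bar x,\bar y)\in\Omega$, we use the common frame at that point. It gives $\kappa=0$, and (7) follows from continuity of the Hessian.

(ii) If $(\bar x,\bar y)\notin\Omega$, then as $(x,y)\to(\bar x,\bar y)$ one spectral value of $z$ tends to zero and the other has a positive limit. Thus $\kappa\to0$, and (7) follows again. □

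**Lemma 3.2.** *Let $m>0$ and $c(m)<0$. For all small $t>0$, the matrix $M={\rm diag}(m+t,m-t,\dots,m-t)$ is admissible and $\Sigma\ne\emptyset$.*

**Proof.** The eigenvectors of $M$ have the form $(x_1,0)$ or $(0,x_2)$, so $M$ is admissible for $0<t<m$. In any frame, $Mu_\pm=mu_\pm+tu_\mp$. For $x,y$ in the span of the frame,

$$\psi(x,y)=\tfrac12\psi_1(x_+,y_+)+\tfrac12\psi_1(x_-,y_-).$$

Take $\zeta=\frac{1-m}{t}u_++u_-$. Then $\zeta_+\ne0$ and $\zeta_-=(M\zeta)_-=1$. The second derivative of $\psi_1$ at $(1,1)$ along $(1,m)$ equals

$$\Big(1-\frac1{\sqrt2}\Big)^2(1+m)^2+(\sqrt2-2)\frac{(1-m)^2}{2\sqrt2}=c(m).$$

Since the Hessian of $\psi_1$ is bounded away from the origin,

$$\langle u_-,\nabla^2q(\zeta)u_-\rangle=\tfrac12c(m)+O(t^2)<0 .$$

So $\nabla^2q$ is not positive definite everywhere, and $\Sigma\neq\emptyset$. □

We say that a smooth mapping is *flat* at a point if it vanishes there together with all its derivatives. The next lemma contains the main construction.

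**Lemma 3.3.** *Let $M$ be admissible with $\Sigma\ne\emptyset$, and let $0<\delta<1$. There is $\eta\in C^\infty(\mathbb R^n)$, flat at $0$ and satisfying $\sup\|\nabla^2\eta\|\le\delta$, such that iteration (3) for $f=q+\eta$ has the following properties.*

(P1) *For almost every $\zeta^0\in\mathbb R^n$, all iterates are defined, all Hessians $\nabla^2f(\zeta^j)$ are nonsingular, and $\inf_j\|\zeta^j\|>0$.*

(P2) *There are two distinct nonzero points and an open set $A$ such that, for every $\zeta^0\in A$, the iterates $\zeta^3,\zeta^4,\dots$ alternate between these two points. The proportion of the ball $\{\|\zeta\|<r\}$ that lies outside $A$ is at most $\delta$ for every $r>0$, and tends to zero as $r\to0$.*

**Proof.** We construct $f=q(\cdot-\zeta^*)+\eta$ with $\eta$ flat at some point $\zeta^*$, and translate $\zeta^*$ to the origin at the end. The plan is to make $f$ equal to $q(\cdot-p_i)$ on successive regions around $\zeta^*$. By (5), almost all of the $i$th region is then sent to the single point $p_i$. We place $p_i$ where the Hessian of the next piece is singular, so that a tiny perturbation sends it far away.

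Fix a unit vector $\xi\in\Sigma$. Put $H=\nabla^2q(\xi)$, and choose a unit vector $v$ with $Hv=0$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$, and put

$$\theta_i=\frac{\delta\,2^{-i}}{2\cdot4^n},\qquad \|g\|_{(i)}=\max_{1\le l\le i+2}\ \sup\|D^lg\| .$$

We start with $p_1=0$ and $D_1=\mathbb R^n$. At stage $i$, we have a point $p_i$, an open neighborhood $D_i$ of it, and smooth functions $\eta_1,\dots,\eta_{i-1}$ that vanish on $D_i$. Set

$$f_i:=q(\cdot-p_i)+\eta_1+\dots+\eta_{i-1}.$$

Let $N_i$ be the Newton map of $f_i$, defined at the points other than $p_i$ where $\nabla^2f_i$ is nonsingular. We choose $\eta_i=\eta_i'+\eta_i''+\eta_i'''$ in steps (i)–(iv), making each of the three terms at most $\delta2^{-i}/3$ in $\|\cdot\|_{(i)}$.

(i) *A rarely visited ball.* By (5), an $N_i$-orbit that reaches $D_i\setminus\{p_i\}$ either stops there or moves to $p_i$ and stops. Each orbit therefore has at most one point in $D_i\setminus\{p_i\}$.

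Let $E_i(\rho)$ be the Borel set of starting points whose $N_i$-orbit meets $\{0<\|\zeta-p_i\|\le\rho\}$. These sets decrease to the empty set as $\rho\downarrow0$. Choose $0<\rho_i\le2^{-i-2}$ such that

$$B_i:=\{\|\zeta-p_i\|\le\rho_i\}\subset D_i,\qquad \mu(E_i(\rho_i))\le2^{-i}.\tag{10}$$

(ii) *A shift of the center.* Let

$$S_i:=\{(1-\theta_i)\rho_i<\|\zeta-p_i\|<\rho_i\}.$$

Let $\chi_i$ be a smooth function that equals $0$ on the inner side of this shell and $1$ on the outer side. For $0<\tau_i\le\rho_i/8$, put

$$p_{i+1}:=p_i-\tau_i\xi,\qquad \eta_i':=\chi_i\,[\,q(\cdot-p_i)-q(\cdot-p_{i+1})\,].$$

Each derivative of $q$ of order at least two is bounded on $\{\|\zeta\|\ge\rho_i/2\}$. Hence $\eta_i'$ is smooth and $\|\eta_i'\|_{(i)}=O(\tau_i)$. Fix $\tau_i$ small enough for the required bound.

(iii) *A long step from $p_i$.* Let $P_i:=\{0<\|\zeta-p_i\|<\theta_i\tau_i\}$. Take a smooth function $\tilde\chi_i$ that is supported in $\overline{P_i}$ and equals one near $p_i$. Put

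$$\eta_i''(\zeta):=\tilde\chi_i(\zeta)\Big[\tfrac{\gamma_i}{2}\|\zeta-\hat p_i\|^2-\langle H(\hat p_i-p_{i+1}),\zeta\rangle\Big].$$

Because $Hv=0$, this term tends to zero in $\|\cdot\|_{(i)}$ as $\gamma_i\to0$ and $\hat p_i\to p_{i+1}+v$. The point $p_{i+1}+v$ lies outside $B_1$, and $\Sigma$ has measure zero. We can thus meet the required bound with $H+\gamma_iI$ nonsingular and

$$\hat p_i\notin B_1\cup(p_1+\Sigma).\tag{11}$$

Since $p_i-p_{i+1}=\tau_i\xi$, identity (5) shows that $q(\cdot-p_{i+1})+\eta_i''$ has, at $p_i$,

$$\text{gradient }(H+\gamma_iI)(p_i-\hat p_i)\quad\text{and}\quad\text{Hessian }H+\gamma_iI.\tag{12}$$

(iv) *General position.* Let $Z_i:=S_i\cup P_i$. Choose a smooth function $\omega_i$ that is positive on $Z_i$ and flat at every other point. Put $\eta_i''':=\omega_i\pi_i$, where $\pi_i$ is a polynomial of degree at most three.

Where a smooth function $g$ has a nonsingular Hessian, the derivative of its Newton map is

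$$(\nabla^2g)^{-1}\,D^3g\big[(\nabla^2g)^{-1}\nabla g\big].$$

Both the Hessian and this derivative are therefore nonsingular wherever

$$J(g):=\det\nabla^2g\cdot\det\big(D^3g[{\rm adj}(\nabla^2g)\nabla g]\big)\ne0 .$$

The expression $J$ is a polynomial in the derivatives of $g$ up to order three. It is not the zero polynomial, as $g=\sum_le^{\zeta_l}$ shows.

At a fixed $\zeta\in Z_i$, the map from $\pi_i$ to the third-order Taylor polynomial of $\omega_i\pi_i$ is a linear bijection. Thus $J(f_{i+1})(\zeta)\ne0$ for almost every $\pi_i$. By Fubini's theorem, we can choose $\pi_i$ arbitrarily small with $J(f_{i+1})\ne0$ almost everywhere in $Z_i$.

Finally, let $D_{i+1}:=\{\|\zeta-p_{i+1}\|<\tau_i/2\}$. This ball lies on the inner side of $S_i$ and misses $\overline{P_i}$. Hence $\eta_1,\dots,\eta_i$ vanish on it, and the induction continues.

(v) *The limit.* The nested balls $B_i$ shrink to a point $\zeta^*$, which belongs to every $D_i$. Each $\eta_i$ vanishes near $\zeta^*$, and $\|\eta_i\|_{(i)}\le\delta2^{-i}$. So $\eta:=\sum_i\eta_i$ is smooth, is flat at $\zeta^*$, and satisfies $\|\nabla^2\eta\|\le\delta$.

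Put $f:=q(\cdot-\zeta^*)+\eta=\lim_i f_i$. Since $f_{i+1}=f_i$ outside $B_i$, we have

$$f=f_i\quad\text{outside }B_i.\tag{13}$$

In particular, $f=f_{i+1}$ on $Z_i\cup\{p_i\}$. Let $N$ be the Newton map of $f$, defined at the points other than $\zeta^*$ where the Hessian is nonsingular.

Consider the open sets

$$A_1:=\mathbb R^n\setminus B_1,\qquad A_{i+1}:=B_i\setminus(\overline{Z_i}\cup B_{i+1}).$$

On $A_i$ we have $f=q(\cdot-p_i)$, so $N=p_i$ on $A_i\setminus(p_i+\Sigma)$. Let $A$ be the union of the open sets $A_i\setminus(p_i+\Sigma)$. By (11) and (12), every orbit that starts in $A$ has the form

$$\zeta^0\mapsto p_i\mapsto\hat p_i\mapsto p_1\mapsto\hat p_1\mapsto p_1\mapsto\cdots.\tag{14}$$

(vi) *Proof of (P2).* Up to a null set, the complement of $A$ is $\bigcup_iZ_i$. The distances from $\zeta^*$ to $S_i$ and $P_i$ are at least $\rho_i/2$ and $\tau_i/4$, respectively. Hence these two sets occupy proportions at most $n2^n\theta_i$ and $4^n\theta_i$ of any ball centered at $\zeta^*$. The sum of these bounds over $i$ is at most $\delta$. Each fixed $Z_i$ misses all sufficiently small balls, so the total proportion tends to zero with the radius. Together with (14), this proves (P2).

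(vii) *Proof of (P1).* Let $Z$ be the open subset of $\bigcup_iZ_i$ on which $J(f)\ne0$. The complement of $A\cup Z$ is null. On $Z$ the map $N$ is a local diffeomorphism, so preimages of null sets under $N|_Z$ are null. Consequently, almost every orbit either remains in $Z$ forever or reaches $A$ and continues as in (14). In both cases all iterates are defined and all Hessians are nonsingular.

Now suppose that such an orbit satisfies $\inf_j\|\zeta^j-\zeta^*\|=0$. It contains no $p_i$, since otherwise (14) would make it a finite set that avoids $\zeta^*$. On the other hand, it enters every $B_i$. By (13), it is an $N_i$-orbit up to its first entry into $B_i$. Hence $\zeta^0\in E_i(\rho_i)$ for every $i$, and by (10) such points form a null set. □

It remains to realize $q+\eta$ as the merit function of an SOCCP.

**Lemma 3.4.** *Let $M$ be admissible. There are $\delta_0,C>0$ with the following property. If $\eta\in C^\infty(\mathbb R^n)$ is flat at $0$ and $\sup\|\nabla^2\eta\|\le\delta\le\delta_0$, then there is a $C^\infty$ mapping $G$ such that $G(\zeta)-M\zeta$ is flat at $0$,*

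$$\sup\|G'-M\|\le C\delta,\qquad\text{and}\qquad \psi(\zeta,G(\zeta))=q(\zeta)+\eta(\zeta)\quad\text{for all }\zeta .$$

**Proof.** For a unit vector $\omega$, put $u(\omega):=\nabla_y\psi(\omega,M\omega)$. This vector is nonzero by Property 2.1. The function

$$(\omega,s)\mapsto\psi(\omega,M\omega+su(\omega))-q(\omega)$$

is smooth for small $|s|$. At $s=0$ it vanishes and has $s$-derivative $\|u(\omega)\|^2>0$. By compactness and the implicit function theorem, there are $t_0>0$ and a smooth mapping $R(\omega,t)$, defined for $|t|\le t_0$, such that

$$\psi\big(\omega,\,M\omega+tR(\omega,t)\big)=q(\omega)+t.\tag{15}$$

We have $|\eta(\zeta)|\le\delta\|\zeta\|^2/2$ and $\|\nabla\eta(\zeta)\|\le\delta\|\zeta\|$. For $\delta\le\delta_0:=\min\{t_0,1\}$, define $G(0):=0$ and

$$G(\zeta):=M\zeta+\frac{\eta(\zeta)}{\|\zeta\|}\,R\Big(\frac{\zeta}{\|\zeta\|},\frac{\eta(\zeta)}{\|\zeta\|^2}\Big),\qquad \zeta\ne0 .$$

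Homogeneity and (15) give $\psi(\zeta,G(\zeta))=q(\zeta)+\eta(\zeta)$. One differentiation gives $\|G'-M\|\le C\delta$. Near the origin, every derivative of the factor multiplying $\eta$ is bounded by a power of $1/\|\zeta\|$. Since $\eta$ is flat, $G(\zeta)-M\zeta$ is smooth and flat at $0$. □

**Theorem 3.1.** *Let $n\ge2$ and let $M$ be admissible.*

(a) *If $\Sigma=\emptyset$, then for every $C^2$ mapping $G$ with $G(0)=0$ and $G'(0)=M$, iteration (3) converges superlinearly to $0$ from all sufficiently close starting points.*

(b) *If $\Sigma\ne\emptyset$, then for every $\varepsilon>0$ there is a strongly monotone $C^\infty$ mapping $G$ such that $G(\zeta)-M\zeta$ is flat at $0$ and $\sup\|G'-M\|<\varepsilon$, the origin is the unique solution of (1), and (3) satisfies (P1) and (P2) with some $\delta<\varepsilon$.*

**Proof.** (a) As $\zeta\to0$, the point $(\zeta,G(\zeta))/\|\zeta\|$ approaches the compact subset $\{(\omega,M\omega)\mid\|\omega\|=1\}$ of $\Omega$. Also $G'(\zeta)\to M$ and $\nabla\psi(\zeta,G(\zeta))\to0$. The chain rule and homogeneity give $\nabla^2f(\zeta)=\nabla^2q(\zeta)+o(1)$. Since $\nabla^2q$ is uniformly positive definite, Property 2.3 applies.

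(b) Apply Lemmas 3.3 and 3.4 with $\delta$ small. The symmetric part of $G'$ is then uniformly positive definite, so $G$ is strongly monotone. Since $G(0)=0$, the origin solves (1), and $\langle\zeta,G(\zeta)\rangle>0$ for $\zeta\ne0$ rules out other solutions. □

For $\delta<2q_0$, the merit function in (b) satisfies

$$\langle\nabla f(\zeta),\zeta\rangle\ge(2q_0-\delta)\|\zeta\|^2,$$

and its gradient is globally Lipschitz. Thus it has no other stationary point, and the gradient method with a small fixed step converges linearly from every starting point.

**Theorem 3.2.** *Let $n\ge2$ and $m>0$.*

(a) *If $m+1/m<2+2\sqrt2$, there is $\varepsilon>0$ with the following property. For every $C^2$ mapping $G$ and every solution $\zeta^*$ of (1) with $\|G'(\zeta^*)-mI\|<\varepsilon$, iteration (3) converges superlinearly to $\zeta^*$ from all sufficiently close starting points.*

(b) *If $m+1/m\ge2+2\sqrt2$, then for every $\varepsilon>0$ there is a strongly monotone $C^\infty$ mapping $G$ with $\sup\|G'-mI\|<\varepsilon$ such that the origin is the unique solution of (1) and (3) satisfies (P1) and (P2) with some $\delta<\varepsilon$. In particular, the iterates from almost every starting point are well defined and stay at a positive distance from the solution.*

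**Proof.** (a) By (6), $c(m)>0$. Choose $\delta,\varepsilon>0$ such that

$$Q(h,k)-\delta\|(h,k)\|^2\ge\tfrac12c(m)\|h\|^2\qquad\text{whenever }\|k-mh\|\le2\varepsilon\|h\|.\tag{16}$$

Lemma 3.1 applies at every point of the compact set $\{(x,mx)\mid\|x\|=1\}$. By homogeneity, after decreasing $\varepsilon$, inequality (7) holds on $U_0\cap\Omega$, where

$$U_0:=\{(x,y)\mid\|y-mx\|<2\varepsilon\|x\|\}.$$

Write $W(\zeta)=(\zeta,G(\zeta))$. If $W(\zeta^*)=0$, take $U=U_0$. Otherwise $\zeta^*$ and $G(\zeta^*)$ have a common frame, and we take an open set $U$ given by Lemma 3.1 at $W(\zeta^*)$. In both cases $W(\zeta)\in U$ for all $\zeta\ne\zeta^*$ near $\zeta^*$.

The gradient of $\psi$ is Lipschitz and (7) holds almost everywhere in $U$. Therefore $\psi-\frac12Q+\frac\delta2\|\cdot\|^2$ is convex on every ball in $U$.

Let $\zeta\neq\zeta^*$ be a nearby point at which $\nabla f$ is differentiable, and put $\dot W=(h,G'(\zeta)h)$. Since $\psi$ is $C^1$ and $G$ is $C^2$,

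$$f(\zeta\pm th)=\psi(W(\zeta)\pm t\dot W)+\tfrac{t^2}{2}\langle\nabla_y\psi(W(\zeta)),G''(\zeta)[h,h]\rangle+o(t^2).$$

Taking second differences and using (16), we obtain

$$\langle h,\nabla^2f(\zeta)h\rangle\ge\tfrac12c(m)\|h\|^2+\langle\nabla_y\psi(W(\zeta)),G''(\zeta)[h,h]\rangle .$$

The last term is $o(1)\|h\|^2$ as $\zeta\to\zeta^*$, because $\nabla\psi(W(\zeta^*))=0$. Property 2.3 now gives the claim.

(b) Choose $m'>0$ with $|m'-m|<\varepsilon/3$ and $c(m')<0$. Lemma 3.2 gives an admissible $M$ with $\|M-m'I\|<\varepsilon/3$ and $\Sigma\ne\emptyset$. Apply Theorem 3.1(b) with $\varepsilon/3$. □

The mappings constructed above are not analytic, and we do not know whether (P1) can hold for an analytic strongly monotone $G$. Quadratic data already suffice to make (3) break down, if a scalar cone is added and the more general format $x=F(\zeta)$, $y=G(\zeta)$ of [2] is used.

**Proposition 3.1.** *Let $M$ be admissible and $\xi\in\Sigma$. For $(\zeta,s)\in\mathbb R^n\times\mathbb R$, put $x=\zeta+s^2\xi$. Consider the complementarity problem on $\mathcal K^n\times\mathbb R_+$ with $F=(x,s)$ and $G=(Mx,s)$, whose merit function is $f=q(x)+\psi_1(s,s)$. From every starting point with $s\ne0$ and $x\neq0$, either $V_0$ is singular or every choice of $V_1$ in (3) is singular.*

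**Proof.** Near the starting point, $\psi_1(s,s)=\frac12\lambda s^2$ for a constant $\lambda>0$. Put $H=\nabla^2q(x)$ and $\nu=\lambda+2\langle\nabla q(x),\xi\rangle$. Then $\det V_0=\nu\det H$. Suppose that this is nonzero, and let $(\Delta\zeta,\Delta s)$ be the Newton step. By (5), the Newton equations reduce to

$$\Delta\zeta+2s\,\Delta s\,\xi=-x,\qquad \nu\,\Delta s=-\lambda s .$$

Thus $\Delta s\ne0$, and the new value of $x$ is

$$\zeta+\Delta\zeta+(s+\Delta s)^2\xi=(\Delta s)^2\xi\in\Sigma .$$

If $v\neq0$ satisfies $\nabla^2q(\xi)v=0$, then every generalized Hessian at the new point annihilates $(v,0)$. □
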